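\documentclass[final,3p,times]{elsarticle}

\usepackage{hyperref}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{algorithm, algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Randomized Kaczmarz for online active least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online active least squares, the rows of a matrix with $d$ columns arrive in an arbitrary order, and the solver must decide immediately whether to read each entry of the right-hand side.
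This paper proposes a randomized Kaczmarz method for this problem that stores one $d \times d$ matrix.
For any fixed input and any $\eps \in (0,1]$, each iterate is unbiased for the current least-squares solution, and its expected square residual is at most $1+\eps$ times the minimum.
Among unbiased online methods with this accuracy, the method is exactly optimal: on every input, it reads every entry with the smallest possible probability.
For small $\eps$ and worst-case right-hand sides, biased methods can save at most a factor $\mathcal{O}(\log 2d)$ on any matrix, and on some matrices they save nothing to leading order.
The paper also determines, up to a constant, the worst-case cost of being accurate at all times with high probability, and it gives a low-storage variant for ridge regression.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the least-squares problem
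\begin{equation*}
    \min_{\vec{x} \in \real^d}\, \norm{\vec{b} - \mat{A}\vec{x}}^2 \quad \text{for } \mat{A} \in \real^{n \times d} \text{ and } \vec{b} \in \real^n,
\end{equation*}
where the rows of $\mat{A}$ are cheap to obtain but each entry of $\vec{b}$ requires an experiment or a simulation.
Reading an entry of $\vec{b}$ is called a \emph{query}.
How many queries are needed to bring the expected square residual within a factor $1+\eps$ of its minimum?

Epperly, Goldshlager, and Webber \cite{EGW} studied this question alongside their tail-averaged version of randomized Kaczmarz (TARK).
They proved that $d/\eps$ queries are necessary.
They also proved that TARK needs only $\mathcal{O}(d \log d + d/\eps)$ queries if it is supplied with a QR factorization of $\mat{A}$ and a volume-sampled starting point.
Both ingredients depend on the whole matrix, so this method cannot start until every row has been seen.

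This paper asks what a Kaczmarz method can do when it meets each row once, with no preprocessing and no control over the order.
For unbiased methods, the question has an exact answer for every matrix.

\subsection{Online active least squares}

Let $\vec{a}_t^\top$ be the $t$th row of $\mat{A}$, assumed nonzero, and let $\mat{A}_t$ contain the first $t$ rows.
The problem at time $t$ has objective, Gram matrix, and solution
\begin{equation*}
    f_t(\vec{x}) \coloneqq \sum\nolimits_{s \le t} (b_s - \vec{a}_s^\top \vec{x})^2, \qquad
    \mat{M}_t \coloneqq \mat{A}_t^\top \mat{A}_t, \qquad
    \vec{x}_t^\star \coloneqq \mat{M}_t^+ \sum\nolimits_{s \le t} b_s \vec{a}_s .
\end{equation*}
Write $f_t^\star \coloneqq f_t(\vec{x}_t^\star)$ and $\norm{\vec{x}}_{\mat{M}}^2 \coloneqq \vec{x}^\top \mat{M} \vec{x}$, so that
\begin{equation} \label{eq:pythagoras}
    f_t(\vec{x}) = f_t^\star + \norm{\vec{x} - \vec{x}_t^\star}_{\mat{M}_t}^2 .
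\end{equation}

At time $t$, an \emph{online method} receives $\vec{a}_t$, decides whether to query $b_t$, and outputs an estimate $\vec{x}_t$.
A skipped entry can never be queried later.
Decisions may depend on random coins and on the entries already read.
Unless stated otherwise, $\mat{A}$ and $\vec{b}$ are arbitrary but fixed, and expectations are over the coins.
A method is \emph{$\eps$-accurate} for $\mat{A}$ if
\begin{equation} \label{eq:accurate}
    \expect f_t(\vec{x}_t) \le (1+\eps)\, f_t^\star \quad \text{for every } \vec{b} \text{ and every } t.
\end{equation}
It is \emph{unbiased} for $\mat{A}$ if $\expect[\mat{A}_t \vec{x}_t] = \mat{A}_t \vec{x}_t^\star$ for every $\vec{b}$ and every $t$.
The lower bounds in this paper apply even to methods that know $\mat{A}$ in advance.

Earlier work falls into three groups:
\begin{itemize}
    \item Offline methods see all of $\mat{A}$ first and solve only the final problem.
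    Chen and Price \cite{CP} use $\mathcal{O}(d/\eps)$ queries, and Derezi\'nski, Warmuth, and Hsu \cite{DWH} give an unbiased method with $\mathcal{O}(d \log d + d/\eps)$ queries.
    See \cite{EKN} for a recent survey.
    \item The closest work is by Chen, Li, and Sun \cite{CLS}, who introduced the online problem.
    Their method makes $\widetilde{\mathcal{O}}(\eps^{-1} d \log(n\kappa))$ queries, where $\kappa$ is a condition number of the stream and $\widetilde{\mathcal{O}}$ hides further logarithmic factors.
    Its guarantee holds in probability.
    That paper and \cite{WY} also treat $\ell_p$ losses, which we do not consider.
    Both build on the online row sampling of Cohen, Musco, and Pachocki \cite{CMP}.
    \item Selective sampling \cite{CGO} and label-efficient prediction \cite{CLSt} also limit queries in a stream.
    They bound cumulative prediction error, which differs from the fitting error in \eqref{eq:accurate}.
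\end{itemize}

\subsection{Online randomized Kaczmarz}

The \emph{online leverage score} \cite{CMP} of row $t$ is $\ell_t \coloneqq \vec{a}_t^\top \mat{M}_t^+ \vec{a}_t \in (0,1]$.
Define
\begin{equation} \label{eq:p}
    p_t \coloneqq \frac{\ell_t}{\ell_t + \eps\,(1-\ell_t)}, \qquad \Lambda \coloneqq \sum\nolimits_{t=1}^n p_t .
\end{equation}
\emph{Online randomized Kaczmarz} (ORK) queries $b_t$ with probability $p_t$ and then corrects its iterate; see Algorithm~\ref{alg:ORK}.
It makes $\Lambda$ queries in expectation.
It uses $\mathcal{O}(d^2)$ storage and $\mathcal{O}(d^2)$ operations per row.

\begin{algorithm}[t]
\caption{Online randomized Kaczmarz (ORK)} \label{alg:ORK}
\begin{algorithmic}[1]
\Require Stream of rows $\vec{a}_1, \ldots, \vec{a}_n$, query access to $\vec{b}$, and tolerance $\eps \in (0,1]$
\State $\vec{x}_0 = \vec{0}$, $\mat{M}_0 = \mat{0}$
\For{$t$ in $1, \ldots, n$}
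    \State $\mat{M}_t = \mat{M}_{t-1} + \vec{a}_t \vec{a}_t^\top$, and compute $p_t$ from \eqref{eq:p}
    \State With probability $p_t$, query $b_t$ and set $\vec{x}_t = \vec{x}_{t-1} + p_t^{-1} (b_t - \vec{a}_t^\top \vec{x}_{t-1})\, \mat{M}_t^+ \vec{a}_t$
    \State Otherwise, set $\vec{x}_t = \vec{x}_{t-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

When $\eps = 1$, the correction is a Kaczmarz projection \cite{SV} onto the equation $\vec{a}_t^\top \vec{x} = b_t$, taken in the geometry of $\mat{M}_t$ as in \cite{GR}.
When $\eps < 1$, the projection is underrelaxed by the factor $\ell_t + \eps(1-\ell_t)$.
In the special case where $\eps = 1$ and $\mat{A}$ is a column of ones, ORK is reservoir sampling \cite{Vitter}.

\begin{theorem}[Error and query bounds for ORK] \label{thm:main}
Fix $\mat{A}$, $\vec{b}$, and $\eps \in (0,1]$.
At every time $t$, the ORK iterate satisfies
\begin{equation*}
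    \expect \vec{x}_t = \vec{x}_t^\star \qquad \text{and} \qquad \expect f_t(\vec{x}_t) \le (1+\eps)\, f_t^\star .
\end{equation*}
If $\mat{A}$ has rank $r$, the expected number of queries is
\begin{equation*}
    \Lambda \le r + \frac{r}{\eps} \log \frac{\kappa_{\rm on}^2}{r}, \quad \text{where } \kappa_{\rm on} \coloneqq \norm{\mat{A}}_{\rm F}\, \max_t \norm{\mat{A}_t^+}.
\end{equation*}
\end{theorem}

The number $\kappa_{\rm on}$ is an online version of the Demmel condition number.
Although the queries are independent, the probabilities \eqref{eq:p} contain no $\log d$ oversampling factor.
In fact, an unbiased method cannot reduce any one of them.

\begin{theorem}[Exact optimality among unbiased methods] \label{thm:exact}
Fix $\mat{A}$ and $\eps \in (0,1]$, and take any online method that is unbiased and $\eps$-accurate for $\mat{A}$.
For every $\vec{b}$ and every $t$, the method queries $b_t$ with probability at least $p_t$.
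\end{theorem}

Thus $\Lambda$ is the exact query complexity of unbiased online least squares, for every input.
The next result limits what bias can buy.
For a given method and matrix, let $Q$ be the supremum over $\vec{b}$ of the expected number of queries.
The \emph{block matrix} with parameter $N$ lists the row $\vec{e}_1^\top$ a total of $N$ times, then the row $\vec{e}_2^\top$ a total of $N$ times, and so on through $\vec{e}_d^\top$.
For this matrix, Theorem~\ref{thm:main} gives $\Lambda \le d + (d/\eps) \log N$.

\begin{theorem}[Lower bounds for all methods] \label{thm:all}
Take any online method, possibly biased, that is $\eps$-accurate for $\mat{A}$.
\begin{enumerate}
    \item[(a)] If $\eps \le 1/100$, then for every matrix $\mat{A}$,
    \begin{equation*}
        Q \ge \frac{c\, \Lambda}{\log(2d)}, \quad \text{where } c > 0 \text{ is an absolute constant.}
    \end{equation*}
    \item[(b)] If $\eps \le 1/343$ and $\mat{A}$ is the block matrix with $N \ge \eps^{-2}$, then
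    \begin{equation*}
        Q \ge \bigl(1 - 7\eps^{1/3}\bigr)\, \frac{d}{\eps} \log(\eps^2 N).
    \end{equation*}
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:main}, including the leading constant, when $\eps \to 0$ and $\log N / \log(1/\eps) \to \infty$.

The guarantee \eqref{eq:accurate} concerns one time at a time.
Accuracy at all times simultaneously costs one more logarithm, and this cost is unavoidable.

\begin{theorem}[Accuracy at all times] \label{thm:uniform}
Fix $\mat{A}$, $\vec{b}$, $\eps \in (0,1]$, and $\delta \in (0,1/32]$.
Given $\Lambda$ to within a constant factor, independent copies of ORK can be combined into an online method that makes $\mathcal{O}(\Lambda \log(\Lambda/\delta))$ expected queries and satisfies
\begin{equation} \label{eq:uniform}
    \prob\bigl\{ f_t(\vec{x}_t) \le (1+\eps)\, f_t^\star \text{ for all } t \bigr\} \ge 1 - \delta .
\end{equation}
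Conversely, let $\eps \le 1/100$, and let $\mat{A}$ be the block matrix with $N$ sufficiently large in terms of $d$, $\eps$, and $\delta$.
Any online method that satisfies \eqref{eq:uniform} for every $\vec{b}$ has $Q = \Omega(\Lambda \log(\Lambda/\delta))$.
\end{theorem}

Table~\ref{tab:comparison} compares ORK with earlier methods.

\begin{table}[t]
    \centering
    \begin{tabular}{lcc}\toprule
    Method & Online & Queries \\ \midrule
    Preconditioned TARK \cite{EGW} & No & $\mathcal{O}(d \log d + d/\eps)$ \\
    Chen and Price \cite{CP} & No & $\mathcal{O}(d/\eps)$ \\
    Chen, Li, and Sun \cite{CLS} & Yes & $\widetilde{\mathcal{O}}(\eps^{-1} d \log(n\kappa))$ \\ \midrule
    ORK, guarantee \eqref{eq:accurate} & Yes & $\Lambda \le d + \eps^{-1} d \log(\kappa_{\rm on}^2/d)$ \\
    Copies of ORK, guarantee \eqref{eq:uniform} & Yes & $\mathcal{O}(\Lambda \log(\Lambda/\delta))$ \\ \bottomrule
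    \end{tabular}
    \caption{Query counts for a matrix of full column rank. The offline methods solve only the final problem.}
    \label{tab:comparison}
\end{table}

\section{Analysis of online randomized Kaczmarz}

Subsections~\ref{sec:proof} and \ref{sec:optimal} prove Theorems~\ref{thm:main} and \ref{thm:exact}.
Subsection~\ref{sec:uniform} proves the upper bound in Theorem~\ref{thm:uniform}, and Subsection~\ref{sec:extensions} gives three extensions.
The lower bounds for biased methods are in \ref{app:lower}.

\subsection{Proof of main theorem} \label{sec:proof}

Let $\xi_t$ be the indicator that $b_t$ is queried.
ORK is recursive least squares \cite{Plackett} run on the imputed entries
$\vec{a}_t^\top \vec{x}_{t-1} + (\xi_t/p_t)(b_t - \vec{a}_t^\top \vec{x}_{t-1})$.
This form of imputation is known in statistics as augmented inverse probability weighting \cite{RRZ,ZC}.
Its danger is feedback, since an inaccurate iterate makes the next imputed entry noisier.
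The proof shows that the contraction in each recursive step pays for this feedback.

Use the notation
\begin{equation*}
    \vec{g}_t \coloneqq \mat{M}_t^+ \vec{a}_t, \qquad
    \rho_t \coloneqq b_t - \vec{a}_t^\top \vec{x}_{t-1}^\star, \qquad
    \vec{v}_t \coloneqq \vec{x}_t - \vec{x}_t^\star, \qquad
    u_t \coloneqq \vec{a}_t^\top \vec{v}_{t-1}.
\end{equation*}
Since $\vec{a}_t \in \operatorname{range}(\mat{M}_t)$, we have $\mat{M}_t \vec{g}_t = \vec{a}_t$ and $\norm{\vec{g}_t}_{\mat{M}_t}^2 = \ell_t$.
The first lemma collects classical identities.

\begin{lemma}[Recursive least squares \cite{Plackett,Sayed}] \label{lem:rls}
For every $t \ge 1$ and every $\vec{v} \in \real^d$,
\begin{gather}
    \vec{x}_t^\star = \vec{x}_{t-1}^\star + \rho_t\, \vec{g}_t, \qquad f_t^\star = f_{t-1}^\star + (1-\ell_t)\, \rho_t^2, \label{eq:rls} \\
    \norm{\vec{v} - (\vec{a}_t^\top \vec{v})\, \vec{g}_t}_{\mat{M}_t}^2 = \norm{\vec{v}}_{\mat{M}_{t-1}}^2 - (1-\ell_t)\, (\vec{a}_t^\top \vec{v})^2 . \label{eq:contract}
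\end{gather}
\end{lemma}
\begin{proof}
The vector $\vec{x}_{t-1}^\star + \rho_t \vec{g}_t$ lies in $\operatorname{range}(\mat{M}_t)$, and multiplying it by $\mat{M}_t$ gives $\mat{M}_{t-1}\vec{x}_{t-1}^\star + b_t \vec{a}_t = \sum_{s \le t} b_s \vec{a}_s$.
Hence it equals $\vec{x}_t^\star$.
Evaluating \eqref{eq:pythagoras} at $\vec{x}_{t-1}^\star$ gives $f_{t-1}^\star + \rho_t^2 = f_t^\star + \ell_t \rho_t^2$.
The left side of \eqref{eq:contract} expands to $\norm{\vec{v}}_{\mat{M}_t}^2 - (2 - \ell_t)(\vec{a}_t^\top \vec{v})^2$, and $\norm{\vec{v}}_{\mat{M}_t}^2 = \norm{\vec{v}}_{\mat{M}_{t-1}}^2 + (\vec{a}_t^\top \vec{v})^2$.
\end{proof}

\begin{lemma}[One-step moments] \label{lem:step}
Let $\expect_t$ average over $\xi_t$ with the past held fixed. Then
\begin{align*}
    \expect_t \vec{v}_t &= \vec{v}_{t-1} - u_t\, \vec{g}_t, \\
    \expect_t \norm{\vec{v}_t}_{\mat{M}_t}^2 &= \norm{\vec{v}_{t-1}}_{\mat{M}_{t-1}}^2 - \underbrace{(1-\ell_t)\, u_t^2}_{\text{contraction}} + \underbrace{\eps\, (1-\ell_t)\, (\rho_t - u_t)^2}_{\text{sampling noise}} .
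\end{align*}
\end{lemma}
\begin{proof}
We have $b_t - \vec{a}_t^\top \vec{x}_{t-1} = \rho_t - u_t$.
Subtracting \eqref{eq:rls} from the ORK update gives
\begin{equation*}
    \vec{v}_t = (\vec{v}_{t-1} - u_t\, \vec{g}_t) + (\xi_t/p_t - 1)(\rho_t - u_t)\, \vec{g}_t .
\end{equation*}
The factor $\xi_t/p_t - 1$ has mean zero and variance $1/p_t - 1$.
Apply \eqref{eq:contract} to the first term, and use the relation $(1/p_t - 1)\,\ell_t = \eps(1-\ell_t)$ for the second.
\end{proof}

\begin{lemma}[Query counts] \label{lem:count}
It holds that $\Lambda \le r + (r/\eps) \log(\kappa_{\rm on}^2/r)$.
If the rows of any matrix arrive in uniformly random order, the mean of $\Lambda$ is at most $d + (d/\eps) \log(1 + \eps n/d)$.
\end{lemma}
\begin{proof}
Let $D_t$ be the product of the nonzero eigenvalues of $\mat{M}_t$, with $D_0 = 1$.
If row $t$ does not increase the rank, the matrix determinant lemma gives $D_{t-1} = (1-\ell_t) D_t$, so
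\begin{equation} \label{eq:logdet}
    p_t \le \frac{\ell_t}{\eps} \le \frac{1}{\eps} \log \frac{1}{1-\ell_t} = \frac{1}{\eps} \log \frac{D_t}{D_{t-1}} .
\end{equation}
Each of the other $r$ rows has $p_t = 1$.
For such a row, take a unit vector $\vec{w} \in \operatorname{range}(\mat{A}_t^\top)$ orthogonal to the earlier rows.
A Schur complement gives $D_t/D_{t-1} = (\vec{a}_t^\top \vec{w})^2 = \norm{\mat{A}_t \vec{w}}^2 \ge \norm{\mat{A}_t^+}^{-2}$.
Sum \eqref{eq:logdet} and use $D_n \le (\norm{\mat{A}}_{\rm F}^2/r)^r$ to obtain the first bound.

The leverage scores of the rows of $\mat{A}_t$ sum to at most $d$.
In random order, $\ell_t$ therefore has mean at most $d/t$.
Since $p_t$ is a concave increasing function of $\ell_t$, its mean is at most $d/(d + \eps(t-d))$ for $t > d$.
Comparing the sum with an integral gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
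Since $\vec{v}_0 = \vec{0}$, Lemma~\ref{lem:step} and induction give $\expect \vec{v}_t = \vec{0}$.
Thus $\expect u_t = 0$.
The number $\rho_t$ is deterministic, so $\expect (\rho_t - u_t)^2 = \rho_t^2 + \expect u_t^2$.
Sum the second identity of Lemma~\ref{lem:step} over time and apply \eqref{eq:rls}:
\begin{equation} \label{eq:energy}
    \expect \norm{\vec{v}_t}_{\mat{M}_t}^2 + (1-\eps) \sum\nolimits_{s \le t} (1-\ell_s) \expect u_s^2
    = \eps \sum\nolimits_{s \le t} (1-\ell_s)\, \rho_s^2 = \eps f_t^\star .
\end{equation}
The second term on the left is nonnegative because $\eps \le 1$.
The error bound follows from \eqref{eq:pythagoras}, and Lemma~\ref{lem:count} gives the query bound.
\end{proof}

If $p_t$ is replaced throughout Algorithm~\ref{alg:ORK} by any fixed probability in $[p_t, 1]$, the coefficient of the noise term can only decrease.
The iterates then remain unbiased and $\eps$-accurate.
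Section~\ref{sec:ridge} uses this observation.

\subsection{Optimal online methods} \label{sec:optimal}

An online method must decide about $b_t$ without knowing its size.
If $b_t$ is enormous, it dominates the problem at time $t$, and this single case forces the probability \eqref{eq:p}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\vec{b}$ and $t$, and replace $b_t$ by $b_t + \beta$.
Let $\xi$ be the indicator that the method queries this entry, and put $q = \expect \xi$.
The variable $\xi$ does not depend on $\beta$.
On the event $\xi = 0$, neither does the output $\vec{x}_t$.

Set $\vec{y}_\beta = \mat{A}_t(\vec{x}_t - \vec{x}_t^\star)$ and $\vec{m}_\beta = \expect[(1-\xi)\, \vec{y}_\beta]$.
By \eqref{eq:rls}, the perturbation moves $\vec{x}_t^\star$ by $\beta \vec{g}_t$, so
\begin{equation*}
    \vec{m}_\beta = \vec{m}_0 - (1-q)\, \beta\, \mat{A}_t \vec{g}_t, \quad \text{where } \norm{\mat{A}_t \vec{g}_t}^2 = \ell_t .
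\end{equation*}
Unbiasedness means $\expect \vec{y}_\beta = \vec{0}$, and hence $\vec{m}_\beta = \expect[(q - \xi)\, \vec{y}_\beta]$.
The Cauchy--Schwarz inequality, \eqref{eq:accurate}, and \eqref{eq:rls} give
\begin{equation*}
    \norm{\vec{m}_\beta}^2 \le q(1-q) \expect \norm{\vec{y}_\beta}^2 \le q(1-q)\, \eps\, \bigl[ f_{t-1}^\star + (1-\ell_t)(\rho_t + \beta)^2 \bigr].
\end{equation*}
Divide by $\beta^2$ and let $\beta \to \infty$ to find $(1-q)^2 \ell_t \le q(1-q)\, \eps (1-\ell_t)$.
Either $q = 1$, or this inequality rearranges to $q \ge p_t$.
\end{proof}

This argument does not apply to a biased method, which may safely ignore one row of small leverage.
To prove Theorem~\ref{thm:all}, \ref{app:lower} shows that every matrix contains groups of rows that are too influential to ignore.

\subsection{Accuracy at all times} \label{sec:uniform}

A union bound over all $n$ times would be wasteful.
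Over a stretch of rows whose query probabilities have a small sum, the exact solution barely moves and ORK probably does not move at all.
Only $\mathcal{O}(\Lambda)$ times need to be checked.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uniform}]
Put $\eta = \eps/225$.
Let $p_t'$ and $\Lambda'$ be the quantities \eqref{eq:p} for tolerance $\eta$, so that $1 \le \Lambda \le \Lambda' \le 225 \Lambda$.
Run $J$ independent copies of ORK with tolerance $\eta$.
At time $t$, center at each copy the smallest $\mat{M}_t$-ball that contains more than half of the copies, and output the copy with the smallest ball.
This selection rule is standard \cite{HS}.
If more than half of the copies are within distance $R$ of $\vec{x}_t^\star$, the chosen ball has radius at most $2R$ and contains one of them.
The output is then within $3R$ of $\vec{x}_t^\star$.

Greedily partition $\{1, \ldots, n\}$ into maximal intervals $[s, s']$ with $\sum_{s < j \le s'} p_j' \le 1/10$.
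There are at most $1 + 10\Lambda'$ intervals.
Call a copy \emph{good} for $[s,s']$ if $\norm{\vec{v}_s}_{\mat{M}_s}^2 \le 10 \eta f_s^\star$ and it makes no query during $(s, s']$.
By Theorem~\ref{thm:main} and Markov's inequality, each copy is good with probability at least $4/5$.

Fix $t \in [s,s']$. From \eqref{eq:p},
\begin{equation*}
    \sum\nolimits_{s < j \le t} \frac{\ell_j}{1-\ell_j} = \eta \sum\nolimits_{s < j \le t} \frac{p_j'}{1-p_j'} \le \frac{\eta}{9}.
\end{equation*}
Since $\vec{a}_j \vec{a}_j^\top \preceq \ell_j \mat{M}_j$, we have $\mat{M}_j \preceq \mat{M}_{j-1}/(1-\ell_j)$.
It follows that $\mat{M}_t \preceq e^{\eta/9} \mat{M}_j \preceq 2\mat{M}_j$ for $s \le j \le t$.
By \eqref{eq:rls} and the Cauchy--Schwarz inequality,
\begin{equation*}
    \norm{\vec{x}_t^\star - \vec{x}_s^\star}_{\mat{M}_t} \le \sqrt{2} \sum\nolimits_{s < j \le t} |\rho_j| \sqrt{\ell_j} \le \sqrt{2 \eta f_t^\star / 9}.
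\end{equation*}
A good copy has $\vec{x}_t = \vec{x}_s$, so its distance from $\vec{x}_t^\star$ is at most $(\sqrt{20} + \sqrt{2/9}) \sqrt{\eta f_t^\star} \le 5\sqrt{\eta f_t^\star}$.
When more than half of the copies are good, the output has square error at most $225\, \eta f_t^\star = \eps f_t^\star$ throughout the interval.

By Hoeffding's inequality, a given interval lacks a good majority with probability at most $e^{-J/6}$.
Any $J \ge 6 \log((1 + 10\Lambda')/\delta)$ therefore yields \eqref{eq:uniform}, with at most $J \Lambda'$ expected queries.
\end{proof}

\subsection{Extensions: adaptive inputs, convex penalties, and Kalman filters} \label{sec:extensions}

The one-step identity does not require the input to be fixed in advance.

\begin{proposition}[Adaptive inputs]
Let $\eps < 1$, and allow $(\vec{a}_t, b_t)$ to depend on $\xi_1, \ldots, \xi_{t-1}$.
Then ORK satisfies $\expect f_t(\vec{x}_t) \le (1-\eps)^{-1} \expect f_t^\star$ for every $t$.
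\end{proposition}
\begin{proof}
For all real $u$ and $\rho$, it holds that $\eps(\rho - u)^2 - u^2 \le \eps \rho^2/(1-\eps)$.
Insert this bound in Lemma~\ref{lem:step} and sum using \eqref{eq:rls}.
\end{proof}

The same queries also solve every convexly penalized or constrained version of the problem, such as the lasso or nonnegative least squares.
Projection is used in a similar way for offline problems with convex constraints in \cite{GKMMZ}.

\begin{proposition}[Convex penalties]
Let $h : \real^d \to [0,\infty]$ be convex and finite somewhere, and suppose $\vec{z}_t$ minimizes $\norm{\vec{z} - \vec{x}_t}_{\mat{M}_t}^2 + h(\vec{z})$.
For fixed inputs, $\expect [f_t(\vec{z}_t) + h(\vec{z}_t)] \le (1+\eps) \inf_{\vec{z}}\, [f_t(\vec{z}) + h(\vec{z})]$.
\end{proposition}
\begin{proof}
Up to a constant, the minimized function is $f_t(\vec{z}) + h(\vec{z}) - 2 \vec{v}_t^\top \mat{M}_t \vec{z}$.
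By convexity of $h$, its value at any $\vec{z}$ exceeds its minimum by at least $\norm{\vec{z}_t - \vec{z}}_{\mat{M}_t}^2$.
Hence
\begin{equation*}
    f_t(\vec{z}_t) + h(\vec{z}_t) - f_t(\vec{z}) - h(\vec{z}) \le 2 \vec{v}_t^\top \mat{M}_t (\vec{z}_t - \vec{z}) - \norm{\vec{z}_t - \vec{z}}_{\mat{M}_t}^2 \le \norm{\vec{v}_t}_{\mat{M}_t}^2 .
\end{equation*}
Take expectations, and use \eqref{eq:energy} and $h \ge 0$.
\end{proof}

Finally, consider a Kalman filter with transition matrices $\mat{F}_t$, process noise covariances $\mat{S}_t$, and unit measurement noise.
Starting from $\mat{P}_0 \succ \mat{0}$, its covariances are
\begin{equation*}
    \mat{P}_t^- = \mat{F}_t \mat{P}_{t-1} \mat{F}_t^\top + \mat{S}_t, \qquad \mat{P}_t^{-1} = (\mat{P}_t^-)^{-1} + \vec{a}_t \vec{a}_t^\top,
\end{equation*}
where we assume $\mat{P}_t^- \succ \mat{0}$.
Its estimates are $\vec{x}_t^\star = \mat{F}_t \vec{x}_{t-1}^\star + \rho_t \mat{P}_t \vec{a}_t$, with innovations $\rho_t = b_t - \vec{a}_t^\top \mat{F}_t \vec{x}_{t-1}^\star$.
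Put $\ell_t = \vec{a}_t^\top \mat{P}_t \vec{a}_t$, define $p_t$ by \eqref{eq:p}, and iterate
\begin{equation*}
    \vec{x}_t = \mat{F}_t \vec{x}_{t-1} + (\xi_t/p_t)\,(b_t - \vec{a}_t^\top \mat{F}_t \vec{x}_{t-1})\, \mat{P}_t \vec{a}_t, \qquad \vec{x}_0 = \vec{x}_0^\star .
\end{equation*}
In contrast to filtering with intermittent observations \cite{Sinopoli}, the covariance is updated even when the measurement is skipped.

\begin{proposition}[Kalman filtering]
Let $\eps < 1$. For every fixed measurement sequence, $\expect \vec{x}_t = \vec{x}_t^\star$ and
\begin{equation*}
    \sum\nolimits_{t} (1-\ell_t) \expect (b_t - \vec{a}_t^\top \mat{F}_t \vec{x}_{t-1})^2 \le \frac{1}{1-\eps} \sum\nolimits_{t} (1-\ell_t)\, \rho_t^2 .
\end{equation*}
The expected number of measurements read is at most $2\mathcal{I}/\eps$, where $\mathcal{I} = -\frac12 \sum_t \log(1-\ell_t)$.
\end{proposition}
\begin{proof}
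Since $\mat{F}_t \mat{P}_{t-1} \mat{F}_t^\top \preceq \mat{P}_t^-$, we have $\mat{F}_t^\top (\mat{P}_t^-)^{-1} \mat{F}_t \preceq \mat{P}_{t-1}^{-1}$.
Repeat the proof of Lemma~\ref{lem:step} with $(\mat{P}_t^-)^{-1}$, $\mat{P}_t^{-1}$, and $\mat{F}_t \vec{v}_{t-1}$ in place of $\mat{M}_{t-1}$, $\mat{M}_t$, and $\vec{v}_{t-1}$.
This gives $\expect \vec{v}_t = \vec{0}$, and summing as in \eqref{eq:energy} gives $(1-\eps) \sum_t (1-\ell_t) \expect u_t^2 \le \eps \sum_t (1-\ell_t) \rho_t^2$.
The mean square prediction error at time $t$ is $\rho_t^2 + \expect u_t^2$.
The count follows from the first two inequalities in \eqref{eq:logdet}.
\end{proof}

Under the Gaussian model, $\mathcal{I}$ is the mutual information between the states and the measurements.

\section{Ridge regression} \label{sec:ridge}

In this section, fix $\lambda > 0$ and redefine
\begin{equation*}
    f_t(\vec{x}) \coloneqq \sum\nolimits_{s \le t} (b_s - \vec{a}_s^\top \vec{x})^2 + \lambda \norm{\vec{x}}^2, \qquad \mat{M}_t \coloneqq \lambda \Id + \mat{A}_t^\top \mat{A}_t .
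\end{equation*}
The quantities $\vec{x}_t^\star$, $f_t^\star$, $\ell_t$, $p_t$, and $\Lambda$ change accordingly, and unbiased now means $\expect \vec{x}_t = \vec{x}_t^\star$.
The \emph{effective dimension} is $d_\lambda \coloneqq \sum_i \sigma_i^2/(\sigma_i^2 + \lambda)$, where the $\sigma_i$ are the singular values of $\mat{A}$.
Offline, $\mathcal{O}(d_\lambda/\eps)$ queries suffice \cite{RDA}.

When $d_\lambda \ll d$, storing $\mat{M}_t$ is wasteful.
Algorithm~\ref{alg:ORKRR} replaces it with a matrix of rank $k$ plus a multiple of the identity, using the frequent directions sketch \cite{Liberty} with a growing shift as in \cite{Luo}.
Each compression of the sketch is accompanied by a deterministic weight decay step.
The ridge regression method of \cite{EGW} shrinks the whole iterate, whereas this step shrinks only the directions outside the sketch.

\begin{algorithm}[t]
\caption{Low-storage ORK for ridge regression} \label{alg:ORKRR}
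\begin{algorithmic}[1]
\Require Stream of rows, query access to $\vec{b}$, tolerance $\eps \in (0,1]$, ridge parameter $\lambda$, and rank $k < d$
\State $\vec{x} = \vec{0}$, $\mat{C} = \mat{0}$, $\mu = \lambda$ \Comment{$\mat{C}$ is stored in factored form}
\For{$t$ in $1, \ldots, n$}
    \State $\mat{C} \leftarrow \mat{C} + \vec{a}_t \vec{a}_t^\top$
    \State Update $\vec{x}$ as in Algorithm~\ref{alg:ORK}, with $\mu \Id + \mat{C}$ in place of $\mat{M}_t$
    \State Let $\tau$ be the $(k+1)$st largest eigenvalue of $\mat{C}$, and let $\mat{\Pi}$ project onto the null space of $\mat{C}$
    \State $\mat{C} \leftarrow \mat{C} - \tau (\Id - \mat{\Pi})$, then $\mu \leftarrow \mu + \tau$, then $\vec{x} \leftarrow \vec{x} - (\tau/\mu)\, \mat{\Pi} \vec{x}$ \label{line:decay}
    \State Output $\vec{x}_t = \vec{x}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[ORK for ridge regression] \label{thm:ridge}
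Fix $\mat{A}$, $\vec{b}$, $\lambda > 0$, and $\eps \in (0,1]$.
\begin{enumerate}
    \item[(a)] ORK started from $\mat{M}_0 = \lambda \Id$ is unbiased and $\eps$-accurate, and no online method with these two properties queries any entry with smaller probability. Moreover,
    \begin{equation*}
        \Lambda \le \frac{1}{\eps} \log\det\Bigl(\Id + \frac{\mat{A}^\top \mat{A}}{\lambda}\Bigr) \le \frac{d_\lambda}{\eps} \Bigl[ 1 + \log\Bigl(1 + \frac{\norm{\mat{A}}^2}{\lambda}\Bigr) \Bigr].
    \end{equation*}
    \item[(b)] Let $\gamma \in (0,1]$ and $2 d_\lambda/\gamma \le k < d$.
    Algorithm~\ref{alg:ORKRR} stores $\mathcal{O}(dk)$ numbers, makes at most $\Lambda$ expected queries, and satisfies $\expect f_t(\vec{x}_t) \le (1+\eps)(1+\gamma)\, f_t^\star$ for every $t$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:ridge}. The low-storage method is generally biased.

\section{Conclusion}

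A Kaczmarz step, taken in the geometry of the rows seen so far and triggered with probability \eqref{eq:p}, solves online least squares with the fewest queries that any unbiased method can make.
For biased methods, the worst-case leading constant is the same, and the possible saving on any one matrix is at most logarithmic in the dimension.

Three questions remain open.
We do not know whether the factor $\log(2d)$ in Theorem~\ref{thm:all}(a) is necessary.
The identity \eqref{eq:energy} gives no error bound when $\eps > 1$, so the cost of coarser approximations is not settled here.
Finally, the analysis assumes exact arithmetic, and the numerical stability of ORK has not been studied.

\appendix

\section{Lower bounds} \label{app:lower}

The lower bounds divide time into consecutive intervals, called \emph{epochs}.
Each epoch receives independent random entries at a scale that dwarfs all earlier entries, so the method must solve a fresh problem in every epoch.
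The next lemma adapts the Gaussian construction of \cite[App.~B]{EGW} to an arbitrary set of rows.

\begin{lemma}[Cost of a sequence of epochs] \label{lem:epoch}
Fix $\alpha > 0$ and a collection of disjoint time intervals.
For an interval ending at time $t$, choose a subset $\set{E}$ of the interval and an orthogonal projector $\mat{\Pi}$, and put
\begin{equation*}
    \vec{z}_s = \mat{\Pi}\, (\mat{M}_t^+)^{1/2} \vec{a}_s, \qquad \mat{G} = \sum\nolimits_{s \in \set{E}} \vec{z}_s \vec{z}_s^\top, \qquad h \ge \max_{s \in \set{E}} \norm{\vec{z}_s}^2 .
\end{equation*}
Every $\eps$-accurate online method satisfies
\begin{equation*}
    Q \ge \sum_{\text{intervals}} \biggl[ \frac{\tr \mat{G}}{\eps(1+2\alpha) + 2h} - \frac{\rank \mat{G}}{\alpha} \biggr].
\end{equation*}
\end{lemma}
\begin{proof}
Discard indices with $\vec{z}_s = \vec{0}$ and intervals with $\mat{G} = \mat{0}$.
Independently for each interval, draw $\vec{\theta} \sim \mathcal{N}(\vec{0}, \alpha \Id)$ on $\operatorname{range}(\mat{G})$ and independent standard Gaussians $\zeta_s$, and set
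\begin{equation*}
    b_s = \sigma\, \bigl( \vec{z}_s^\top \vec{\theta} + \norm{\vec{z}_s}\, \zeta_s \bigr) \quad \text{for } s \in \set{E}.
\end{equation*}
Entries that belong to none of the sets $\set{E}$ are zero.
Write $T = \tr \mat{G}$.
Choose the scales $\sigma$ in time order so that all earlier entries have expected sum of squares at most $\alpha \sigma^2 T$.
Then
\begin{equation} \label{eq:opt_small}
    \expect f_t^\star \le \expect f_t(\vec{0}) \le (1+2\alpha)\, \sigma^2 T .
\end{equation}

Fix one interval.
Condition on the method's coins, all entries outside $\set{E}$, and the entries it has read in $\set{E}$, and suppose it has read $q$ of them.
The output $\vec{x}_t$ is now fixed.
Every query decision is a function of the conditioned information, so adaptivity does not alter the Gaussian likelihood.
The posterior of $\vec{\theta}$ is thus Gaussian on $\operatorname{range}(\mat{G})$, with precision matrix
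\begin{equation*}
    \mat{X} = \alpha^{-1} \Id + \sum\nolimits_{s \text{ read}} \vec{z}_s \vec{z}_s^\top / \norm{\vec{z}_s}^2, \qquad \tr \mat{X} = q + q_0, \quad \text{where } q_0 = \rank(\mat{G})/\alpha .
\end{equation*}
The unread variables $\zeta_s$ remain independent of $\vec{\theta}$.

Let $\mat{G}'$ be the sum of $\vec{z}_s \vec{z}_s^\top$ over the unread indices in $\set{E}$.
The vector $\mat{\Pi} \mat{M}_t^{1/2} \vec{x}_t^\star = \sum_{s \le t} b_s \vec{z}_s$ has conditional covariance at least $\sigma^2 \mat{G}' \mat{X}^{-1} \mat{G}'$.
The conditional mean of $\norm{\vec{x}_t - \vec{x}_t^\star}_{\mat{M}_t}^2$ is therefore at least
\begin{equation*}
    \sigma^2 \tr(\mat{G}' \mat{X}^{-1} \mat{G}') \ge \sigma^2\, \frac{(\tr \mat{G}')^2}{\tr \mat{X}} \ge \sigma^2\, \frac{T\,(T - 2hq)}{q + q_0}.
\end{equation*}
The first step is the Cauchy--Schwarz inequality, and the second uses $T - \tr \mat{G}' \le hq$.
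The last expression is convex in $q$.
With $\overline{q} = \expect q$, Jensen's inequality, \eqref{eq:accurate}, and \eqref{eq:opt_small} give
$T - 2h\overline{q} \le \eps (1+2\alpha)(\overline{q} + q_0)$.
Hence $\overline{q} \ge T/(\eps(1+2\alpha) + 2h) - q_0$.
Sum over the intervals, and note that $Q$ is at least the average query count over the random $\vec{b}$.
\end{proof}

\subsection{Every matrix}

For a general matrix, different directions of $\mat{M}_t$ grow at different speeds, and no single epoch length suits them all.
The proof tries $\mathcal{O}(\log 2d)$ nested partitions and shows that one of them is expensive.
The following inequality compares an interval with its two halves.
For positive definite $\mat{X}$ and $\mat{Y}$, let $\gamma_i(\mat{X}, \mat{Y})$ be the logarithm of the $i$th largest eigenvalue of $\mat{X}^{-1}\mat{Y}$.

\begin{lemma}[Truncated growth] \label{lem:growth}
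If $\mat{0} \prec \mat{X}_0 \preceq \mat{X}_1 \preceq \mat{X}_2$, then
\begin{equation*}
    \sum\nolimits_i \min\{\gamma_i(\mat{X}_0, \mat{X}_2), 1\} \ge \sum\nolimits_i \min\{\gamma_i(\mat{X}_0, \mat{X}_1), \tfrac12\} + \sum\nolimits_i \min\{\gamma_i(\mat{X}_1, \mat{X}_2), \tfrac12\}.
\end{equation*}
\end{lemma}
\begin{proof}
After a congruence, assume $\mat{X}_1 = \Id$.
Form $\mat{X}_0'$ by raising the eigenvalues of $\mat{X}_0$ that are below $e^{-1/2}$ to that value.
Form $\mat{X}_2'$ by lowering the eigenvalues of $\mat{X}_2$ that are above $e^{1/2}$ to that value.
The numbers $\gamma_i(\mat{X}_0', \mat{X}_2')$ are at most $1$, and by the Courant--Fischer theorem they are at most $\gamma_i(\mat{X}_0, \mat{X}_2)$.
Their sum is $\log\det \mat{X}_2' - \log\det \mat{X}_0'$, which equals the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Call row $t$ \emph{heavy} if $\ell_t > 2\eps$ and \emph{light} otherwise.
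For an interval $\set{I}$, let $H(\set{I})$ be its number of heavy rows and let $w(\set{I})$ be the sum of $\ell_t$ over its light rows.
Write $H$ and $w$ for the totals.
Rows that increase the rank are heavy, so
\begin{equation} \label{eq:split}
    r \le H \qquad \text{and} \qquad \Lambda \le H + w/\eps .
\end{equation}

\emph{Step 1: Heavy rows.}
Give each light row the entry zero.
Give each heavy row an independent entry $b_t \sim \mathcal{N}(0, \sigma_t^2)$, where the earlier variances sum to at most $\sigma_t^2/2$.
Suppose the method reads a heavy entry $b_t$ with probability $q$.
When it does not, \eqref{eq:rls} shows that its conditional mean square error at time $t$ is at least $\ell_t \sigma_t^2$.
Hence $(1-q)\, 2\eps \sigma_t^2 \le \eps \expect f_t^\star \le \frac32 \eps \sigma_t^2$, so $q \ge 1/4$.
This proves
\begin{equation} \label{eq:heavy}
    H \le 4Q .
\end{equation}

\emph{Step 2: One partition.}
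For an interval $\set{I}$ ending at time $t$, let $\mat{L}(\set{I})$ be the sum of $\vec{a}_s \vec{a}_s^\top$ over its light rows.
Let $\beta_1(\set{I}) \ge \beta_2(\set{I}) \ge \cdots$ be the eigenvalues of $(\mat{M}_t^+)^{1/2} \mat{L}(\set{I}) (\mat{M}_t^+)^{1/2}$, padded with zeros.
They lie in $[0,1]$, and at most $r$ of them are nonzero.
Define
\begin{equation*}
    \Gamma(\set{I}) \coloneqq \sum\nolimits_i \bigl(\beta_i(\set{I}) - 12\eps\bigr)_+ .
\end{equation*}
Apply Lemma~\ref{lem:epoch} with $\alpha = 1/2$, with $\set{E}$ the set of light rows, and with $\mat{\Pi}$ the spectral projector for the eigenvalues above $12\eps$.
Since $\vec{a}_s^\top \mat{M}_t^+ \vec{a}_s \le \ell_s$ for $s \le t$, we may take $h = 2\eps$.
The bracket in the lemma is then $\Gamma(\set{I})/(6\eps)$.
Thus, for every partition of $\{1, \ldots, n\}$ into intervals,
\begin{equation} \label{eq:partition}
    \sum\nolimits_{\set{I}} \Gamma(\set{I}) \le 6 \eps Q .
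\end{equation}

\emph{Step 3: Merging two intervals.}
For $\beta \in [0,1]$, put $\phi(\beta) = \min\{-\log(1-\beta), 1\}$ and $\phi_0(\beta) = \min\{-\log(1-\beta), \frac12\}$.
We have
\begin{equation} \label{eq:phi}
    \phi(\beta) \le 2\beta \le 2(\beta - 12\eps)_+ + 24\eps, \qquad \phi(\beta) - \phi_0(\beta) \le 2(\beta - 12\eps)_+ .
\end{equation}
The second bound holds because its left side is at most $\frac12$ and vanishes unless $\beta > 1 - e^{-1/2} > \frac14 + 12\eps$.
Define $\Phi(\set{I}) \coloneqq \sum_i \phi(\beta_i(\set{I}))$.
If $\set{I}$ consists of $\set{I}_1$ followed by $\set{I}_2$, we claim that
\begin{equation} \label{eq:merge}
    \Phi(\set{I}) \ge \Phi(\set{I}_1) + \Phi(\set{I}_2) - 4\Gamma(\set{I}_1) - 4\Gamma(\set{I}_2) - 24 \eps H(\set{I}_2).
\end{equation}

It suffices to prove \eqref{eq:merge} with each $\mat{M}_t$ replaced by $\mat{M}_t + \nu \Id$ in the definition of $\beta_i$, since these eigenvalues converge as $\nu \downarrow 0$.
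Let $\mat{X}_2$ be this regularized Gram matrix at the end of $\set{I}$, and put $\mat{X}_1 = \mat{X}_2 - \mat{L}(\set{I}_2)$ and $\mat{X}_0 = \mat{X}_1 - \mat{L}(\set{I}_1)$.
Lemma~\ref{lem:growth} gives
\begin{equation*}
    \Phi(\set{I}) \ge \sum\nolimits_i \phi_0(\beta_i') + \sum\nolimits_i \phi_0(\beta_i(\set{I}_2)),
\end{equation*}
where $\beta_1' \ge \beta_2' \ge \cdots$ are the eigenvalues of $\mat{X}_1^{-1} \mat{L}(\set{I}_1)$.
The matrix $\mat{X}_1$ exceeds the regularized Gram matrix at the end of $\set{I}_1$ only through the heavy rows of $\set{I}_2$.
Their inverses therefore differ by a matrix of rank at most $H(\set{I}_2)$, and Weyl's inequality gives $\beta_i' \ge \beta_{i + H(\set{I}_2)}(\set{I}_1)$.
By the first bound in \eqref{eq:phi}, the $H(\set{I}_2)$ largest terms of $\sum_i \phi_0(\beta_i(\set{I}_1))$ total at most $2\Gamma(\set{I}_1) + 24\eps H(\set{I}_2)$.
By the second bound, replacing $\phi_0$ with $\phi$ costs at most $2\Gamma(\set{I}_1) + 2\Gamma(\set{I}_2)$.
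This proves \eqref{eq:merge}.

\emph{Step 4: Summing over scales.}
Greedily cut $\{1, \ldots, n\}$ into intervals with $2\eps \le w(\set{I}) \le 4\eps$, allowing the last interval to have smaller weight.
Each of these intervals satisfies
\begin{equation*}
    \Phi(\set{I}) \ge w(\set{I}) - 4\eps H(\set{I}).
\end{equation*}
This is immediate if $H(\set{I}) \ge 1$.
Otherwise, the rank does not change on $\set{I}$, and every $\beta_i(\set{I})$ is at most $4\eps$.
The determinant identity used in \eqref{eq:logdet} then gives $\Phi(\set{I}) = -\sum_{s \in \set{I}} \log(1-\ell_s) \ge w(\set{I})$.

Merge neighboring intervals in pairs, starting from the left, for $J = \lceil \log_2(24 r) \rceil$ rounds.
An unpaired last interval is kept as it is.
By \eqref{eq:partition} and \eqref{eq:merge}, each round lowers the sum of $\Phi$ by at most $24\eps(Q + H)$.
At the end, there are at most $1 + w/(48 \eps r)$ intervals, and each has $\Phi(\set{I}) \le 2\Gamma(\set{I}) + 24\eps r$ by \eqref{eq:phi}.
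Using \eqref{eq:partition} once more,
\begin{equation*}
    w - 4\eps H - 24 \eps J (Q + H) \le 12 \eps Q + 24 \eps r + w/2 .
\end{equation*}
Together with \eqref{eq:split} and \eqref{eq:heavy}, this yields $\Lambda \le (252 + 240 J)\, Q$.
Since $r \le d$, the result follows.
\end{proof}

\subsection{The block matrix}

Both remaining proofs use the same kind of epochs.
Given $\alpha > 0$ and an integer $N_0$, define $m_k = \lceil \alpha N_{k-1} \rceil$ and $N_k = N_{k-1} + m_k$ for as long as $N_k \le N$.
The $k$th epoch of a block consists of its rows $N_{k-1}+1, \ldots, N_k$.
If $N_0 \ge 1/\alpha$, then
\begin{equation} \label{eq:ratio}
    1 + \alpha \le N_k/N_{k-1} \le 1 + 2\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Take $\alpha = \eps^{1/3} \le 1/7$ and $N_0 = \lceil \alpha^{-4} \rceil$.
Apply Lemma~\ref{lem:epoch} with $\mat{\Pi} = \Id$ and with $\set{E}$ the whole epoch.
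Then $\rank \mat{G} = 1$ and $\tr \mat{G} = m_k/N_k$, and we may take $h = \eps\alpha \ge 1/N_k$.

Put $y_k = \log(N_k/N_{k-1})$, which lies in $[\alpha/2, 2\alpha]$ by \eqref{eq:ratio}.
Then $m_k/N_k = 1 - e^{-y_k} \ge (1-\alpha) y_k$ and $1/\alpha = \alpha^2/\eps \le 2\alpha y_k/\eps$.
The epoch contributes at least
\begin{equation*}
    \frac{(1-\alpha)\, y_k}{\eps(1+4\alpha)} - \frac{2\alpha y_k}{\eps} \ge (1 - 7\alpha)\, \frac{y_k}{\eps}.
\end{equation*}
In each of the $d$ blocks, $\sum_k y_k \ge \log\bigl(N/((1+2\alpha) N_0)\bigr) \ge \log(\eps^2 N)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uniform}]
Take $\alpha = 100\eps \le 1$ and $N_0 = \lceil \sqrt{N} \rceil$.
For large $N$, \eqref{eq:ratio} shows that the total number of epochs is
\begin{equation*}
    K \ge \frac{d \log N}{5\alpha} \ge \frac{\Lambda}{1000}.
\end{equation*}
For each epoch, draw an independent uniform sign $\theta$.
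Let each entry in the epoch independently equal $\sigma\theta$ with probability $3/4$ and $-\sigma\theta$ otherwise.
Here $\sigma > 0$ is at least the sum of the absolute values of all earlier entries.
Entries outside the epochs are zero.

Each epoch has $m_k \ge \alpha\sqrt{N}$ entries.
For large $N$, Hoeffding's inequality shows that, with probability at least $1-\delta$, the entries of every epoch satisfy $\theta \sum_s b_s \ge \sigma (m_k/4 + 1)$.
Assume this event, and let $t$ be the end of the $k$th epoch of block $j$.
Then $\theta\, (\vec{x}_t^\star)_j \ge \sigma m_k/(4N_k)$ and $f_t^\star \le 2\sigma^2 m_k$.
If $\theta\, (\vec{x}_t)_j \le 0$, the bound $m_k/N_k \ge \alpha/2$ gives
\begin{equation*}
    f_t(\vec{x}_t) - f_t^\star \ge \frac{\sigma^2 m_k^2}{16 N_k} \ge \frac{50}{16}\, \eps \sigma^2 m_k > \eps f_t^\star .
\end{equation*}
A method satisfying \eqref{eq:uniform} must therefore identify all $K$ signs with probability at least $1 - 2\delta$.

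Condition on the coins and on all entries read.
Suppose that $q_i$ entries were read in the $i$th epoch overall, and put $q = \sum_i q_i$.
The likelihood factors over the epochs, so the signs are conditionally independent.
The posterior odds of the $i$th sign lie between $3^{-q_i}$ and $3^{q_i}$.
By convexity, the conditional probability of identifying every sign is at most
\begin{equation*}
    \prod\nolimits_i \bigl(1 - \tfrac12\, 3^{-q_i}\bigr) \le \exp\bigl(-\tfrac12 K\, 3^{-q/K}\bigr).
\end{equation*}
Markov's inequality gives $q \le 2Q$ with probability at least $\frac12$, so $1 - \exp(-\frac12 K\, 3^{-2Q/K}) \le 4\delta$.
Since $\delta \le 1/32$, it follows that $\frac12 K\, 3^{-2Q/K} \le 5\delta$.
That is, $Q \ge \frac12 K \log_3(K/(10\delta))$.
The result follows because $K \ge \Lambda/1000$ and $\Lambda = d \sum_{i=0}^{N-1} (1 + \eps i)^{-1}$ tends to infinity with $N$.
\end{proof}

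\section{Proofs for ridge regression} \label{app:ridge}

Both parts of Theorem~\ref{thm:ridge} follow by inserting \emph{virtual rows}, whose right-hand side entries are known to be zero.
Virtual rows are processed with probability one and cost no queries.
By the observation at the end of Subsection~\ref{sec:proof}, the guarantees of Theorem~\ref{thm:main} hold for the enlarged stream.

\begin{proof}[Proof of Theorem~\ref{thm:ridge}(a)]
Begin the stream with the virtual rows $\sqrt{\lambda}\, \vec{e}_1^\top, \ldots, \sqrt{\lambda}\, \vec{e}_d^\top$.
They produce the Gram matrix $\lambda \Id$ and the iterate $\vec{0}$, so Theorem~\ref{thm:main} gives unbiasedness and accuracy.
The proof of Theorem~\ref{thm:exact} perturbs only the entry under consideration, so it applies unchanged to each real row.
Summing \eqref{eq:logdet} gives the first bound on $\Lambda$.
For the second, apply $\log(1+y) \le \frac{y}{1+y}(1 + \log(1+y))$ with $y = \sigma_i^2/\lambda$.
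\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}(b)]
The matrix $\mat{C}$ has rank at most $k+1$ before line~\ref{line:decay} and at most $k$ after it, which gives the storage bound.
That line changes $\mat{M}_{\rm old} = \mu\Id + \mat{C}$ to $\mat{M}_{\rm new} = \mat{M}_{\rm old} + \tau \mat{\Pi}$, and it replaces $\vec{x}$ with $\mat{M}_{\rm new}^{-1} \mat{M}_{\rm old}\, \vec{x}$.
An ORK step on a virtual row likewise leaves the product of the Gram matrix and the iterate unchanged.
Hence line~\ref{line:decay} is equivalent to processing virtual rows whose outer products sum to $\tau\mat{\Pi}$.
These rows depend only on $\mat{A}$.

Algorithm~\ref{alg:ORKRR} is therefore ORK on a fixed stream with objective
\begin{equation*}
    \widetilde{f}_t(\vec{x}) = f_t(\vec{x}) + \vec{x}^\top \mat{R}_t\, \vec{x}, \qquad \mat{0} \preceq \mat{R}_t = \sum\nolimits_{s \le t} \tau_s \mat{\Pi}_s \preceq \Delta \Id, \qquad \Delta \coloneqq \sum\nolimits_{s \le n} \tau_s .
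\end{equation*}
Virtual rows can only lower the leverage scores of real rows, so the expected number of queries is at most $\Lambda$.
If $\Delta \le \gamma\lambda$, then $f_t \le \widetilde{f}_t \le (1+\gamma) f_t$, and the error bound follows from Theorem~\ref{thm:main}.

It remains to bound $\Delta$, which we do by the usual frequent directions argument \cite{Liberty}.
At the final time, $\mat{E} \coloneqq \mat{A}^\top\mat{A} - \mat{C} = \sum_s \tau_s(\Id - \mat{\Pi}_s)$ satisfies $\mat{E} \preceq \Delta\Id$, $\mat{E} \preceq \mat{A}^\top\mat{A}$, and $\tr \mat{E} = (k+1)\Delta$.
Computing the trace in an eigenbasis of $\mat{A}^\top\mat{A}$ gives $(k+1)\Delta \le \sum_i \min\{\sigma_i^2, \Delta\}$.
If $\Delta > \gamma\lambda$, then
\begin{equation*}
    k + 1 \le \sum\nolimits_i \min\Bigl\{\frac{\sigma_i^2}{\gamma\lambda}, 1\Bigr\} \le \frac{2 d_\lambda}{\gamma},
\end{equation*}
which contradicts the choice of $k$.
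\end{proof}

\end{document}
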